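\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Linear Problems Decide the Convergence of Dynamical Systems for Generalized Inverse Mixed Variational Inequalities\\ Exactly up to Order Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the third-order dynamical system for a generalized inverse mixed variational inequality can fail on a nonlinear problem when it succeeds on all linear problems with the same constants. For strongly monotone and Lipschitz residuals in a Hilbert space, we prove that it cannot. This gives an explicit necessary and sufficient condition on the coefficients for global exponential convergence. The same principle holds for systems of order at most four, and it fails at every order from five on, where we construct periodic trajectories in $\R^6$. For the rate of convergence the threshold is lower: three is the first order at which a nonlinear problem can be slower than all linear ones. We also obtain exact convergence conditions for the double inertial algorithm that results from explicit discretization.
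\end{abstract}

\section{Introduction}

\subsection{Background on the Problem and Its Dynamical Systems}

Let $H$ be a real Hilbert space, $\Omega\subset H$ a nonempty closed convex set, and $h:\Omega\to\R\cup\{+\infty\}$ a proper, convex, lower semicontinuous function. Given $F,g:H\to H$, the \textbf{generalized inverse mixed variational inequality (GIMVI)} asks for $w^*\in H$ with $F(w^*)\in\Omega$ and
\begin{equation}\label{gimvi}
\langle g(w^*),v-F(w^*)\rangle+h(v)-h(F(w^*))\ge0\qquad\forall v\in\Omega .
\end{equation}
For $\gamma>0$, its solutions are the zeros of the residual
\[
\Psi=F-P_\Omega^{\gamma h}\circ(F-\gamma g),\qquad
P_\Omega^{\gamma h}(w)=\arg\min_{v\in\Omega}\Big\{\gamma h(v)+\tfrac12\|w-v\|^2\Big\}.
\]
Tran \cite{Tran3} proposed to find them with the third-order system
\begin{equation}\label{third}
w^{(3)}+a_2w^{(2)}+a_1w^{(1)}+a_0\Psi(w)=0,
\end{equation}
under hypotheses that make $\Psi$ strongly monotone and Lipschitz continuous, with constants that we call $\mu$ and $L$.

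The simplest residuals with these constants are the multiplications $w\mapsto zw$ on $\CC=\R^2$, where $z$ lies in
\[
K:=\{z\in\CC:\ \re z\ge\mu,\ |z|\le L\}.
\]
For them, convergence of \eqref{third} is a question about the roots of a cubic. We study the following problem.

\begin{quote}
\emph{If the coefficients work for these linear problems, do they work for every nonlinear problem with the same $\mu$ and $L$? Does the answer depend on the order of the system?}
\end{quote}

\subsection{Some Historical Remarks}

Exponential convergence of second-order systems was proved by Bo\c t and Csetnek \cite{BC} for strongly monotone inclusions, and by Tran \cite{Tran2} for \eqref{gimvi}. Sufficient conditions at order three were given by Ryazantseva \cite{Rya} for strongly monotone equations, and by Hai and Vuong \cite{HV} for inclusions. The condition obtained in \cite{Tran3} for \eqref{third} is
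\begin{equation}\label{old}
a_1<\frac{a_2^2}{2},\qquad a_0<\frac{\mu}{L^2}\min\Big\{\frac{a_1a_2}{3},\frac{a_1^2}{2a_2}\Big\}.
\end{equation}
Its proof uses $\Psi$ only through the comparisons with the solution
\begin{equation}\label{onepoint}
\langle\Psi(w),w-w^*\rangle\ge\mu\|w-w^*\|^2,\qquad\|\Psi(w)\|\le L\|w-w^*\| .
\end{equation}
The classical theory of third-order vector equations, for example \cite{ET}, assumes a symmetric Jacobian, which a residual need not have.

Our question is a Hilbert space analogue of Kalman's problem \cite{Kal}. For feedback systems with one scalar nonlinearity, Kalman's conjecture is true up to order three and false from order four \cite{Bar,BL}. Those results do not cover operators on $H$. When the nonlinearity is subject to a single norm bound, so that $K$ is replaced by a disc, complex linear problems are known to decide stability \cite{HP}. Enclosing $K$ in a disc gives the circle criterion, which again uses only \eqref{onepoint}. We shall see that this can lose a factor arbitrarily close to $L/\mu$ in $a_0$.

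To go further, we compare a trajectory with its own time shifts. This idea is due to O'Shea and to Zames and Falb \cite{ZF}; see \cite{SK} for vector nonlinearities, \cite{MR} for the general framework, and \cite{ZBLG} for its use with strongly monotone Lipschitz operators in discrete time. It gives sufficient conditions that depend on a choice of multipliers. Our task is to show that multipliers reaching the linear bound always exist.

In the other direction, cycles and orthogonal sums of spirals have served as worst cases for momentum methods on strongly convex functions \cite{GTD,PS,PT}. Our counterexamples use trajectories of the same kind. The cited constructions rely on convex interpolation. That tool has no counterpart here, because strongly monotone Lipschitz data cannot in general be extended with the same constants \cite{RTBG}. We therefore prove an extension lemma.

\subsection{Our Contributions}

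We treat \eqref{third} together with its analogues of every order $n$.

\begin{itemize}
\item For $n\le4$, convergence on the linear problems in the plane implies uniform exponential convergence on all problems in all Hilbert spaces (Theorem \ref{main}). For every $n\ge5$ this is false (Theorem \ref{five}).
\item For \eqref{third}, we replace \eqref{old} by an explicit necessary and sufficient bound on $a_0$, valid for all $a_1,a_2>0$ (Corollary \ref{explicit}). No argument based only on \eqref{onepoint} can give it (Proposition \ref{limit}).
\item The linear problems determine the exact exponential rate if $n\le2$, or if $n=3$ and $a_2^2\ge3a_1$. For general third-order coefficients they do not (Theorem \ref{rate}).
\item For the explicit discretization, we characterize convergence with small steps (Corollary \ref{small}). With unit step, we find the exact range of $a_0$ for every pair $(a_1,a_2)$ in the parameter rule of \cite[Section 4.2]{Tran3} (Theorem \ref{disc}).
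\end{itemize}
Throughout, sharpness is understood in terms of the constants $\mu$ and $L$ of the residual.

Section \ref{sec2} contains the stability criterion and the extension lemma. Section \ref{sec3} treats continuous time, and Section \ref{sec4} treats the algorithm.

\section{Definitions and Preliminaries}\label{sec2}

\subsection{The Residual Operator}

For $0<\mu\le L$, let $\M(H)=\M_{\mu,L}(H)$ be the set of maps $\Psi:H\to H$ such that
\begin{equation}\label{class}
\langle\Psi(w)-\Psi(v),w-v\rangle\ge\mu\|w-v\|^2,\qquad\|\Psi(w)-\Psi(v)\|\le L\|w-v\|
\end{equation}
for all $w,v\in H$. This set is convex, and each of its members has a unique zero $w^*$. The next estimate is of a standard type; compare \cite{Noor,Tran2}.

\begin{lem}\label{residual}
Let $F$ be $\lambda$-strongly monotone and $\eta$-Lipschitz, let $g$ be $\beta$-Lipschitz, and suppose that $\langle F(w)-F(v),g(w)-g(v)\rangle\ge\zeta\|w-v\|^2$ on $H$. If $\delta:=(\eta^2+\gamma^2\beta^2-2\gamma\zeta)^{1/2}<\lambda$, then the residual satisfies \eqref{class} with $\mu=\lambda-\delta$ and $L=(\eta^2+\gamma^2\beta^2)^{1/2}$.
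\end{lem}

\begin{proof}
The map $F-\gamma g$ is $\delta$-Lipschitz and $P_\Omega^{\gamma h}$ is nonexpansive, which gives $\mu$. Moreover,
\[
2\Psi=F+\gamma g-(2P_\Omega^{\gamma h}-I)\circ(F-\gamma g),
\]
and $2P_\Omega^{\gamma h}-I$ is nonexpansive. The inequality $\|x+y\|+\|x-y\|\le2(\|x\|^2+\|y\|^2)^{1/2}$ gives $L$.
\end{proof}

\begin{remark}
The hypothesis of \cite{Tran3} is $c:=\lambda-(1+\delta^2)/2>0$, once the term printed there as $\gamma^2\beta$ is read as $\gamma^2\beta^2$. Since $c\le\lambda-\delta$, Lemma \ref{residual} covers that setting. Conversely, every $\Psi\in\M(H)$ is the residual of a problem \eqref{gimvi}: take $F=\gamma g=\Psi$, $h=0$ and any $\Omega$ containing $0$. For $\Psi(w)=zw$ this choice has $\delta=0$. From now on we assume only \eqref{class}.
\end{remark}

\subsection{Dynamical Systems of Order \texorpdfstring{$n$}{n}}

Given $a_0,\dots,a_{n-1}>0$, we consider
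\begin{equation}\label{sys}
p\Big(\frac{d}{dt}\Big)w+\Psi(w)=0,\qquad p(s):=\frac{s^n+a_{n-1}s^{n-1}+\dots+a_1s}{a_0},
\end{equation}
with $p(s)=s/a_0$ if $n=1$. The state $W=(w-w^*,w^{(1)},\dots,w^{(n-1)})$ solves an equation $W'=\Phi(W)$ in $H^n$. Here $\Phi(0)=0$, and $\Phi$ has a Lipschitz constant $\Lambda$ depending only on $p$ and $L$. Trajectories are therefore global and unique.

\begin{dfn}
System \eqref{sys} has \emph{uniform rate} $\theta$ if there is a constant $C$ such that $\|W(t)\|\le Ce^{-\theta t}\|W(0)\|$ for all $t\ge0$, all $H$, all $\Psi\in\M(H)$ and all trajectories. Its \emph{spectral rate} is
\[
\theta_*:=-\max\{\re s:\ p(s)+z=0\text{ for some }z\in K\}.
\]
\end{dfn}

If $p(s)+z=0$, then $e^{st}$ is a trajectory for $\Psi(w)=zw$. Hence no uniform rate exceeds $\theta_*$. On the other hand, a linear $\Psi\in\M(H)$ has its spectrum in $K$, so its trajectories are $O(e^{-\theta t})$ for every $\theta<\theta_*$. Thus $\theta_*$ is the worst rate over linear problems.

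For a fixed $\theta\ge0$, we define a curve $z$ and real polynomials $X,N$ by
\begin{equation}\label{curve}
z(\omega):=-p(-\theta+i\omega),\qquad X(u):=\re z(\omega),\qquad N(u):=|z(\omega)|^2,\qquad u=\omega^2 .
\end{equation}
Unless stated otherwise, $\theta=0$. A polynomial is \emph{Hurwitz} if all its roots have negative real part. Since $K$ is connected and roots depend continuously on the coefficients,
\begin{equation}\label{test}
\theta<\theta_*\iff z(\R)\cap K=\emptyset\ \text{ and }\ p(s-\theta)+\mu\text{ is Hurwitz}.
\end{equation}

We use the Hermite--Biehler theorem \cite[Chapter XV]{Gan}. It states that a polynomial $f_0(s^2)+sf_1(s^2)$ with positive coefficients is Hurwitz if and only if the zeros of $f_0(-u)$ and $f_1(-u)$ are positive, simple and strictly interlacing, the smallest being a zero of $f_0(-u)$. For $s^3+b_2s^2+b_1s+b_0$ this means $b_0<b_1b_2$.

\subsection{A Multiplier Criterion}

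The following criterion is an instance of the method of \cite{ZF,MR}. We give a proof because we need Hilbert spaces, unbounded multipliers and uniform constants.

\begin{lem}\label{mult}
Let $0\le\theta<\theta_*$, and let $m_1,m_2$ satisfy one of the following conditions:
\begin{itemize}
\item[(a)] $m_1$ is a nonnegative constant and $m_2=1$;
\item[(b)] $\theta=0$, $n\ge3$, $m_1(u)=\alpha_0+\alpha_1u+\alpha_2\sin^2(\tau\sqrt u)$ with $\alpha_j,\tau\ge0$, and $m_2(u)$ is either $1$ or $u$.
\end{itemize}
If $G:=m_2(N-L^2)-m_1(X-\mu)$ is positive on $[0,\infty)$, then \eqref{sys} has a uniform rate strictly greater than $\theta$.
\end{lem}

\begin{proof}
Translate so that $w^*=0$. All constants below are independent of $H$, of $\Psi$ and of the trajectory. Put $V(t)=e^{\theta t}\|W(t)\|$.

\emph{Step 1: if $V\in L^2(0,\infty)$, then $\int_0^\infty V^2\le CV(0)^2$.}
Extend $w$ to $t<0$ by its Taylor polynomial of degree $n$ at $0$, multiplied by a fixed smooth cutoff that equals $1$ near $0$ and vanishes for $t\le-1$. By \eqref{sys}, $\|w^{(n)}\|+\|w^{(n+1)}\|\le C\|W\|$ almost everywhere on $t\ge0$. Hence $e^{\theta t}w$ has $n+1$ derivatives in $L^2(\R;H)$.

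Put $y=\Psi(w)$ and $f=p(d/dt)w+y$. Then $f$ is supported in $[-1,0]$ and has Lipschitz constant at most $C\|W(0)\|$. Let a hat denote the Fourier transform after multiplication by $e^{\theta t}$, taken in the complexification of $H$. We have
\[
\hat y=z\hat w+\hat f,\qquad\int(1+\omega^2)\|\hat f\|^2\,d\omega\le CV(0)^2 .
\]
By \eqref{class}, each of the pairs
\[
(v,\tilde v)=(w,y),\qquad(w',y'),\qquad\big(w(\cdot+\tau)-w(\cdot-\tau),\ y(\cdot+\tau)-y(\cdot-\tau)\big)
\]
satisfies $\langle\tilde v,v\rangle\ge\mu\|v\|^2$ and $\|\tilde v\|\le L\|v\|$ almost everywhere. In Plancherel's identity the first pair carries the weight $1$. For $\theta=0$, the other two carry the weights $\omega^2$ and $4\sin^2(\tau\omega)$. Therefore
\[
\int\Big[m_1\big(\re\langle\hat y,\hat w\rangle-\mu\|\hat w\|^2\big)+m_2\big(L^2\|\hat w\|^2-\|\hat y\|^2\big)\Big]d\omega\ge0 .
\]
Substituting for $\hat y$ gives
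\[
\int G\|\hat w\|^2\,d\omega\le\int(m_1+2m_2|z|)\,\|\hat w\|\,\|\hat f\|\,d\omega .
\]
As $|\omega|\to\infty$, we have $m_1=o(|z|)$ and $G\sim m_2|z|^2$. In particular the left side is finite. Since $G$ is positive and continuous,
\[
(1+\omega^2)^n\le CG,\qquad(m_1+2m_2|z|)^2\le C(1+\omega^2)G .
\]
The Cauchy--Schwarz inequality now proves the claim.

\emph{Step 2: such trajectories decay uniformly.}
The system is autonomous, so $J(t):=\int_t^\infty V^2$ satisfies $J\le CV^2=-CJ'$. Also $V(s)\ge e^{-\Lambda(s-t)}V(t)$ for $s\ge t$, whence $V^2\le2\Lambda J$. It follows that
\begin{equation}\label{decay}
V(t)\le C_1e^{-\varepsilon t}V(0)
\end{equation}
with uniform constants $C_1,\varepsilon>0$.

\emph{Step 3: every trajectory has $V\in L^2$.}
For $\sigma\in[0,1]$ let $\Psi_\sigma=(1-\sigma)\mu I+\sigma\Psi\in\M(H)$. The claim holds for $\Psi_0$ because $\theta<\theta_*$. Suppose it holds for $\Psi_\sigma$, and fix $T$ with $C_1e^{-\varepsilon T}\le1/4$. Since $\|\Psi_\sigma(w)-\Psi_{\sigma'}(w)\|\le2L|\sigma-\sigma'|\,\|w\|$, Gronwall's inequality and \eqref{decay} show that every trajectory for $\Psi_{\sigma'}$ satisfies
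\[
V(T)\le\big(\tfrac14+C_T|\sigma-\sigma'|\big)V(0).
\]
If $|\sigma-\sigma'|\le1/(4C_T)$, iteration gives $V\in L^2$. The constant $C_T$ does not depend on $\sigma$, so finitely many steps reach $\sigma=1$.
\end{proof}

\subsection{An Extension Lemma}

Suppose that one linear map narrowly fails the first inequality in \eqref{class}, and another narrowly fails the second. On a set that ties their arguments together, each can compensate for the other.

\begin{lem}\label{ext}
Let $0<m\le1\le\kappa$ and $0<\sigma\le m/(64\kappa)$. Let $Z_0,Z_1$ be linear operators on Hilbert spaces $H_0,H_1$ such that
\begin{align*}
\langle Z_0x,x\rangle&\ge(\mu-\sigma L)\|x\|^2,&\|Z_0\|&\le L/2,\\
\langle Z_1y,y\rangle&\ge(\mu+mL)\|y\|^2,&\|Z_1\|&\le(1+\sigma)L .
\end{align*}
Let $\Gamma\subset H_0\times H_1$ satisfy
\begin{equation}\label{graph}
\kappa^{-1}\|x-x'\|^2\le\|y-y'\|^2\le\kappa\|x-x'\|^2\qquad\forall(x,y),(x',y')\in\Gamma .
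\end{equation}
Then some $\Psi\in\M(H_0\times H_1)$ agrees with $Z_0\oplus Z_1$ on $\Gamma$.
\end{lem}

\begin{proof}
By scaling, assume $L=1$. The Kirszbraun--Valentine theorem \cite{Val} extends Lipschitz maps between subsets of Hilbert spaces with the same constant. It provides $\sqrt\kappa$-Lipschitz maps $\phi:H_1\to H_0$ and $\chi:H_0\to H_1$ with $x=\phi(y)$ and $y=\chi(x)$ on $\Gamma$. Define
\[
\Psi(x,y)=\Big(Z_0x+2\sigma\big(x-\phi(y)\big),\ Z_1\big((1-3\sigma)y+3\sigma\chi(x)\big)\Big).
\]
This map has the required values on $\Gamma$. For arbitrary $w=(x,y)$ and $w'=(x',y')$, put $A=\|x-x'\|$ and $B=\|y-y'\|$. Using $\|Z_1\|\le2$, we find
\begin{align*}
\langle\Psi(w)-\Psi(w'),w-w'\rangle-\mu(A^2+B^2)
&\ge\sigma A^2-8\sigma\sqrt\kappa\,AB+(m-6\sigma)B^2\\
&\ge(m-6\sigma-16\sigma\kappa)B^2\ge0 .
\end{align*}
The squared norms of the two components of $\Psi(w)-\Psi(w')$ are at most
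\begin{align*}
\big((\tfrac12+2\sigma)A+2\sigma\sqrt\kappa B\big)^2&\le2\big(\tfrac{17}{32}\big)^2A^2+8\sigma^2\kappa B^2\le0.6A^2+\sigma B^2,\\
\big((1-2\sigma)B+2\sigma\cdot3\sqrt\kappa A\big)^2&\le(1-2\sigma)B^2+18\sigma\kappa A^2\le(1-2\sigma)B^2+0.3A^2 .
\end{align*}
Their sum is at most $A^2+B^2$.
\end{proof}

\section{Continuous Time Dynamical Systems}\label{sec3}

\subsection{Global Exponential Convergence up to Order Four}

\begin{thm}\label{main}
Let $n\le4$ and $0<\mu\le L$. The following statements are equivalent.
\begin{itemize}
\item[(i)] The polynomial $p+z$ is Hurwitz for every $z\in K$, that is, $\theta_*>0$.
\item[(ii)] All trajectories of \eqref{sys} converge to $0$ for every linear $\Psi\in\M(\R^2)$.
\item[(iii)] System \eqref{sys} has a positive uniform rate.
\end{itemize}
\end{thm}

We prepare the proof with three lemmas. The first treats cases in which constant multipliers suffice.

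\begin{lem}\label{convex}
Let $0\le\theta<\theta_*$. Suppose that $n\le2$, or that $n=3$ and
\begin{equation}\label{cvx}
a_2^2-2a_1-2a_2\theta+3\theta^2\ge0 .
\end{equation}
Then \eqref{sys} has a uniform rate greater than $\theta$.
\end{lem}

\begin{proof}
We apply Lemma \ref{mult}(a). The Hurwitz polynomial $p(s-\theta)+\mu$ has positive coefficients, so $X(0)<\mu$. If $n=1$, then $X$ is constant and any large $m_1$ works.

If $n\in\{2,3\}$, then $X$ is affine with positive slope, and $N$ is convex on $[0,\infty)$. Indeed, for $n=2$ the polynomial $a_0^2N$ is a monic quadratic. For $n=3$ it is a monic cubic whose $u^2$ coefficient is the left side of \eqref{cvx}. Let $X(v)=\mu$. By \eqref{test}, $N>L^2$ on $[v,\infty)$. If $N'(v)<0$, then $N>L^2$ on $[0,\infty)$, and we take $m_1=0$. Otherwise we take $m_1=N'(v)/X'(v)$, and convexity gives $G\ge G(v)>0$.
\end{proof}

The other two lemmas concern the function
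\[
S(x):=\frac{\sin^2(\pi\sqrt x)}{\pi^2x}=\prod_{k\ge1}\Big(1-\frac{x}{k^2}\Big)^2 .
\]
Up to scaling, it is the ratio $m_1/m_2$ obtained by applying monotonicity at one time lag and the Lipschitz bound to the velocity. We call a function $r$ on $[0,\infty)$ \emph{admissible} if it is affine with nonnegative coefficients, or if $r(u)=AS(u/\nu)$ with $A,\nu>0$. Admissible functions are nonnegative, and their positive multiples are admissible.

\begin{lem}\label{cubic}
Let $T$ be a real monic cubic whose largest real root $b$ is positive. There is an admissible $r$ such that $T(u)\ge r(u)(u-b)$ for all $u\ge0$.
\end{lem}

\begin{proof}
Write $T=(u-b)Q$. The monic quadratic $Q$ is nonnegative on $[b,\infty)$. Put $\nu=b+\sqrt{Q(b)}$. Then $Q(u)-(u-\nu)^2=k(u-b)$ for a constant $k$. If $\nu>b$, evaluation at $\nu$ gives $k\ge0$. If $\nu=b$, then $k=Q'(b)\ge0$. In both cases
\[
T(u)\ge(u-b)(u-\nu)^2 .
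\]
Write $S(x)=(1-x)^2\Pi(x)$. The product formula shows that $\Pi$ decreases on $[0,1]$ to $\Pi(1)=1/4$. For $x>1$, the bound $|\sin(\pi\sqrt x)|\le\pi(\sqrt x-1)$ gives
\[
\Pi(x)\le\frac1{x(1+\sqrt x)^2}\le\frac14 .
\]
Since $b/\nu\le1$, the quotient $\Pi(u/\nu)/\Pi(b/\nu)$ is at least $1$ for $u\le b$ and at most $1$ for $u\ge b$. Hence
\[
T(u)\ge(u-b)(u-\nu)^2\,\frac{\Pi(u/\nu)}{\Pi(b/\nu)}=(u-b)\,\frac{\nu^2}{\Pi(b/\nu)}\,S(u/\nu).\qedhere
\]
\end{proof}

\begin{lem}\label{secant}
Let $0<b_1<b_2$, and let $l$ be affine with $l(0)>0$ and $l(b_2)\ge0$. There is an admissible $r$ such that
\[
\big(l(u)-r(u)\big)(u-b_1)(b_2-u)\ge0\qquad\forall u\ge0 .
\]
\end{lem}

\begin{proof}
If $l$ is nondecreasing, take $r=l$. Otherwise $0\le l(b_2)/l(b_1)<1$. The quotient $S(b_2/\nu)/S(b_1/\nu)$ is continuous for $\nu\ge b_2$, vanishes at $\nu=b_2$, and tends to $1$ as $\nu\to\infty$. We can therefore choose $\nu\ge b_2$ and $A>0$ so that $r(u)=AS(u/\nu)$ agrees with $l$ at $b_1$ and $b_2$.

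On $[0,1]$, the function $S$ is a limit of products of nonnegative decreasing affine functions, so it is convex. Thus $r\le l$ on $[b_1,b_2]$, and $r\ge l$ on $[0,b_1]\cup[b_2,\nu]$. For $u\ge\nu$ we have $l(u)\le l(\nu)\le r(\nu)=0\le r(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (iii) implies (ii), and the trajectories $e^{st}$ show that (ii) implies (i). Assume (i). By Lemma \ref{convex} we may suppose that $n\in\{3,4\}$.

The closed set $z(\R)$ misses the compact set $K$. Hence there is $L_1>L$ such that
\begin{equation}\label{avoid}
u\ge0\ \text{ and }\ X(u)\ge\mu\quad\Longrightarrow\quad N(u)>L_1^2 .
\end{equation}
We claim that some admissible $r$ satisfies
\begin{equation}\label{key}
N(u)-L_1^2\ge r(u)\big(X(u)-\mu\big)\qquad\forall u\ge0 .
\end{equation}

\emph{Order three.} Here $a_0(X-\mu)=a_2(u-v_1)$ with $v_1>0$. The monic cubic $T=a_0^2(N-L_1^2)$ is negative at $0$ and positive on $[v_1,\infty)$. Its largest real root $b$ therefore lies in $(0,v_1)$. Lemma \ref{cubic} and the inequality $u-b\ge u-v_1$ give \eqref{key}.

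\emph{Order four.} Here $a_0X=a_2u-u^2$. The Hermite--Biehler theorem for $p+\mu$ gives
\[
a_0(X-\mu)=(u-v_1)(v_2-u),\qquad0<v_1<v_2 .
\]
The monic quartic $a_0^2(N-L_1^2)$ is negative at $0$, so it has a negative root $-v$. Write it as $(u+v)T(u)$. Then $T(0)<0$, and $T>0$ on $[v_1,v_2]$ by \eqref{avoid}. Let $b$ be the largest real root of $T$. Either $0<b<v_1$ or $b>v_2$.

If $b<v_1$, then \eqref{key} follows from Lemma \ref{cubic} and
\[
(u+v)(u-b)\ge(b+v)(u-b)\ge(b+v)(u-v_1)\ge\frac{b+v}{v_2-v_1}(u-v_1)(v_2-u).
\]

If $b>v_2$, the signs of $T$ force three real roots with $0<b_1<v_1<v_2<b_2\le b$. Put
\[
B(u)=(u-b_1)(b_2-u),\qquad l(u)=(u+v)(b-u)-B(u).
\]
The function $l$ is affine, $l(0)=vb+b_1b_2>0$, and $l(b_2)\ge0$. With $r$ from Lemma \ref{secant},
\[
(u+v)T=B^2+lB\ge rB .
\]
Let $c,c'$ be the midpoints and $\rho>\rho'$ the half-lengths of $[b_1,b_2]$ and $[v_1,v_2]$. Since $|c-c'|\le\rho-\rho'$, convexity of the square gives
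$(u-c)^2\le\frac\rho{\rho'}(u-c')^2+\rho(\rho-\rho')$. Equivalently,
\[
B(u)\ge\frac\rho{\rho'}(u-v_1)(v_2-u).
\]
This proves \eqref{key} in the remaining case.

\emph{Conclusion.} If the function $r$ in \eqref{key} is affine, take $m_1=r$ and $m_2=1$. Then $G\ge L_1^2-L^2>0$. Otherwise take $m_1(u)=ur(u)+\varepsilon$ and $m_2(u)=u$. Since $X(u)\le a_2u/a_0$, for small $\varepsilon>0$ we have
\[
G(u)\ge(L_1^2-L^2)u+\varepsilon\Big(\mu-\frac{a_2u}{a_0}\Big)>0\qquad\forall u\ge0 .
\]
In both cases Lemma \ref{mult}(b) yields (iii).
\end{proof}

\subsection{On the Exact Range of Parameter Values}

\begin{cor}\label{explicit}
Let $a_0,a_1,a_2>0$ and put $y(x)=a_2\sqrt{(L^2-x^2)/a_1}$. The trajectories of \eqref{third} converge to $w^*$ for every $H$ and every $\Psi\in\M(H)$ if and only if
\begin{equation}\label{new}
a_0<a_1a_2\min_{\mu\le x\le L}\frac{4x}{\Big(y(x)+\sqrt{y(x)^2+4x^2}\Big)^2}.
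\end{equation}
In that case the system has a positive uniform rate.
\end{cor}

\begin{proof}
We use Theorem \ref{main} and \eqref{test}. Put $\ell=a_1a_2/a_0$. The polynomial $p+\mu$ is Hurwitz exactly when $\mu<\ell$. From $a_0z(\omega)=a_2u+i\omega(u-a_1)$, the points of the curve with real part $x\ge0$ satisfy
\[
(\im z)^2=\frac{a_1\,x(\ell-x)^2}{a_2^2\,\ell}.
\]
Thus the curve misses $K$ exactly when $x(\ell-x)^2>\ell\,y(x)^2$ on $[\mu,L]$. This inequality excludes $\ell\in[\mu,L]$. The two conditions together are therefore equivalent to $\sqrt x\,(\ell-x)>\sqrt\ell\,y(x)$ on $[\mu,L]$. Solving for $\sqrt\ell$ gives \eqref{new}.
\end{proof}

The next result shows that the comparison of different points of a trajectory cannot be avoided.

\begin{prop}\label{limit}
If $a_0\ge\mu a_1a_2/L^2$, there is a Lipschitz map $\Psi:\R^3\to\R^3$ that satisfies \eqref{onepoint} with $w^*=0$ and for which \eqref{third} has a trajectory not converging to $0$.
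\end{prop}

\begin{proof}
Again put $\ell=a_1a_2/a_0$, so that $\mu\ell\le L^2$. If $\ell\le\mu$, take $\Psi=\mu I$. Otherwise let $Z=0\oplus\ell I$ on $\R\times\CC$, and let
\[
w(t)=\Big(\sqrt{1-\mu/\ell},\ \sqrt{\mu/\ell}\;e^{i\sqrt{a_1}\,t}\Big).
\]
Then $p(d/dt)w+Zw=0$, $\|w\|=1$, $\langle Zw,w\rangle=\mu$ and $\|Zw\|^2=\mu\ell\le L^2$. For a unit vector $e$, put $\Psi(e)=\mu e+P(Ze-\langle Ze,e\rangle e)$, where $P$ is the projection onto the ball of radius $\sqrt{L^2-\mu^2}$ about $0$. Extend $\Psi$ by positive homogeneity. The resulting map is Lipschitz. It satisfies \eqref{onepoint} because the second summand is orthogonal to $e$, and it agrees with $Z$ along $w$.
\end{proof}

\begin{remark}
Any convergence proof based only on \eqref{onepoint} must therefore assume $a_0/(a_1a_2)<\mu/L^2$. The minimum in \eqref{new} tends to $1/L$ as $a_2^2/a_1\to0$, so the gain approaches the condition number $L/\mu$. For example, let $\mu=1$, $L=10$, $a_2=1$ and $a_1=100$. Condition \eqref{old} admits no value of $a_0$, and \eqref{onepoint} cannot reach $a_0=1$. Yet $a_0=8$ satisfies \eqref{new}, since $x(\ell-x)^2\ge62.5$ and $\ell\,y(x)^2<12.5$ on $[1,10]$.
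\end{remark}

\subsection{The Rate of Convergence}

\begin{thm}\label{rate}
\leavevmode
\begin{itemize}
\item[(i)] Let $\theta_*>0$. If $n\le2$, or if $n=3$ and $a_2^2\ge3a_1$, then the supremum of the uniform rates of \eqref{sys} is $\theta_*$.
\item[(ii)] Let $n=3$, $0<\varepsilon\le10^{-4}$ and
\[
(a_0,a_1,a_2)=(\varepsilon,1,5\varepsilon),\qquad\mu=1+160\varepsilon^2,\qquad L=3-31\varepsilon^2 .
\]
Then $\theta_*>\varepsilon$, but for some $\Psi\in\M(\R^3)$ there is a trajectory with $\|w(t)-w^*\|=\sqrt{1+\varepsilon}\,e^{-\varepsilon t}$ for all $t\ge0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) The left side of \eqref{cvx} is at least $\frac23a_2^2-2a_1$. Thus Lemma \ref{convex} applies to every $\theta\in[0,\theta_*)$.

(ii) Take $\theta=\varepsilon$ in \eqref{curve} and put $u_1=1-7\varepsilon^2$. Then
\begin{gather*}
\varepsilon\big(p(s-\varepsilon)+\mu\big)=s^3+2\varepsilon s^2+u_1s+164\varepsilon^3,\\
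z(\omega)=1-4\varepsilon^2+2u+i\omega(u-u_1)/\varepsilon .
\end{gather*}
The cubic is Hurwitz. Suppose that $z(\omega)\in K$, and put $d=u_1-u$. From $X\ge\mu$ we get $u\ge82\varepsilon^2$. Since $0\le L-X=2d-13\varepsilon^2$,
\[
ud^2\le\varepsilon^2(L^2-X^2)\le\varepsilon^2\min\{9,\ 12d-78\varepsilon^2\}.
\]
If $u\le1/2$, then $d\ge1/3$ and so $u\le81\varepsilon^2$, a contradiction. If $u>1/2$, then $(d-12\varepsilon^2)^2\le-12\varepsilon^4$, again a contradiction. By \eqref{test}, $\theta_*>\varepsilon$.

On $\R\times\CC$ consider
\begin{gather*}
w(t)=\Big(e^{-\varepsilon t},\ \sqrt\varepsilon\,e^{(-\varepsilon+i\sqrt{u_1})t}\Big),\qquad t\ge0,\\
Z_0=z(0)=\mu-164\varepsilon^2,\qquad Z_1=z(\sqrt{u_1})=L+13\varepsilon^2 .
\end{gather*}
Then $p(d/dt)w+(Z_0\oplus Z_1)w=0$. The image $\Gamma$ of $w$ satisfies \eqref{graph} with $\kappa=1/\varepsilon$. The lower bound is the reverse triangle inequality. The upper bound follows by comparing a chord with its arc, since $|-\varepsilon+i\sqrt{u_1}|\le1$. Lemma \ref{ext} applies with $m=1/2$ and $\sigma=60\varepsilon^2$. For the resulting $\Psi$, the curve $w$ is a trajectory, and $\Psi(0)=0$ by continuity.
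\end{proof}

\subsection{Systems of Order Five and Higher}

\begin{thm}\label{five}
For every $n\ge5$ there are positive coefficients $a_0,\dots,a_{n-1}$ and constants $0<\mu<L$ such that $\theta_*>0$, while for some $\Psi\in\M(\R^6)$ system \eqref{sys} has a nonconstant periodic trajectory.
\end{thm}

\begin{proof}
First let $n=5$. For small $\varepsilon>0$ take
\[
p(s)=\varepsilon^{-2}\big(s^5+2\varepsilon s^4+2s^3+2\varepsilon s^2+(1-3\varepsilon^2)s\big),\qquad\mu=500\varepsilon^3 .
\]
In the variable $x=(u-1)/\varepsilon$ we have
\begin{gather*}
z(\omega)=-2xu+i\omega(3-x^2),\qquad X(u)=2u(1-u)/\varepsilon,\\
N(u)=f_\varepsilon(x):=4x^2(1+\varepsilon x)^2+(1+\varepsilon x)(3-x^2)^2 .
\end{gather*}
As $\varepsilon\to0$, the function $f_\varepsilon$ tends to $(x^2-1)^2+8$ in $C^2[-3,0]$. Let $x_\varepsilon$ minimize $f_\varepsilon$ on $[-3,0]$. Then $x_\varepsilon\to-1$, and so $f_\varepsilon'(x_\varepsilon)=0$ for small $\varepsilon$. Put
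\[
L=(1-\varepsilon^3)\sqrt{f_\varepsilon(x_\varepsilon)},
\]
which tends to $\sqrt8$. All assertions below hold for sufficiently small $\varepsilon$.

\emph{The linear problems converge.} Suppose $X(u)\ge\mu$. Then $250\varepsilon^4\le u<1$, and one of three cases occurs.
\begin{itemize}
\item If $u\le1/2$, then $x^2-3\ge1/(5\varepsilon^2)$, so $N\ge10>L^2$.
\item If $u\ge1/2$ and $x\le-3$, then $N\ge18>L^2$.
\item If $-3\le x\le0$, then $N\ge f_\varepsilon(x_\varepsilon)>L^2$.
\end{itemize}
Hence the curve misses $K$. Next, $p(i\omega)+\mu=\mu-X(u)+i\omega(x^2-3)$, and $x^2-3$ vanishes at $u_\pm=1\pm\sqrt3\,\varepsilon$. The quadratic $\mu-X$ is positive at $0$, negative at $u_-$ and positive at $u_+$. By the Hermite--Biehler theorem, $p+\mu$ is Hurwitz. Thus $\theta_*>0$ by \eqref{test}.

\emph{A periodic trajectory.} Put $k=\lceil\varepsilon^{-5/2}\rceil$ and $\nu=\sqrt{1+\varepsilon x_\varepsilon}\,/k$. On $\CC\times\CC^2$ define
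\begin{gather*}
w(t)=\Big(e^{i\nu t},\ \frac1{\sqrt{k+1}}\big(e^{ik\nu t},e^{i(k+1)\nu t}\big)\Big),\\
Z_0=z(\nu),\qquad Z_1=\operatorname{diag}\big(z(k\nu),z((k+1)\nu)\big).
\end{gather*}
Then $p(d/dt)w+(Z_0\oplus Z_1)w=0$. We have $\re z(\nu)\ge0$ and $|z(\nu)|=O(\varepsilon^{1/2})$. The frequencies $k\nu$ and $(k+1)\nu$ correspond to $x=x_\varepsilon$ and $x=x_\varepsilon+O(\varepsilon^{3/2})$. Since $f_\varepsilon'(x_\varepsilon)=0$, both entries of $Z_1$ have modulus $L+O(\varepsilon^3)$. Their real parts tend to $2$, while $\mu+L/2\to\sqrt2$. Hence the four operator inequalities of Lemma \ref{ext} hold strictly with $m=1/2$ and $\sigma=C\varepsilon^3$, for a sufficiently large absolute constant $C$.

For two times $t,t'$ put $d_j=|e^{ij\nu t}-e^{ij\nu t'}|$. Then $d_j\le jd_1$ and $d_1\le d_k+d_{k+1}$, so
\[
\frac{d_1^2}{2(k+1)}\le\frac{d_k^2+d_{k+1}^2}{k+1}\le2(k+1)\,d_1^2 .
\]
Thus the image of $w$ satisfies \eqref{graph} with $\kappa=2(k+1)$. As $\sigma\kappa=O(\varepsilon^{1/2})$, Lemma \ref{ext} gives $\Psi\in\M(\R^6)$ for which $w$ is a trajectory.

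\emph{Higher orders.} Fix $\varepsilon$ as above, and put $p_\tau(s)=(1+\tau s)^{n-5}p(s)$ with $\tau>0$. This polynomial has the form required in \eqref{sys}. For $\re s\ge0$ we have $|p_\tau(s)|\ge|p(s)|$. Any such $s$ with $-p_\tau(s)\in K$ therefore lies in the compact set $\{\re s\ge0,\ |p(s)|\le L\}$. On that set $-p$ keeps a positive distance from $K$, and $p_\tau\to p$ uniformly as $\tau\to0$. So $p_\tau$ has a positive spectral rate for small $\tau$. The strict inequalities at the frequencies $\nu$, $k\nu$ and $(k+1)\nu$ also persist, and Lemma \ref{ext} applies to the same curve $w$.
\end{proof}

\section{Discrete Time Dynamical System}\label{sec4}

Let $n=3$ and $\Delta w(k)=w(k+1)-w(k)$. The explicit discretization of \eqref{third} with step $\tau>0$ is
\begin{equation}\label{alg}
p(\Delta/\tau)\,w(k)+\Psi(w(k))=0 .
\end{equation}
For $\tau=1$ this is the double inertial algorithm of \cite{Tran3}:
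\[
w(k+3)=w(k+2)+(2-a_2)\Delta w(k+1)+(a_2-a_1-1)\Delta w(k)-a_0\Psi(w(k)).
\]
We say that \eqref{alg} \emph{converges on $\M$} if $w(k)\to w^*$ for every $H$, every $\Psi\in\M(H)$ and all initial points.

\subsection{Global Linear Convergence}

\begin{cor}\label{small}
There is a step $\tau>0$ for which \eqref{alg} converges on $\M$ if and only if \eqref{new} holds. In that case all sufficiently small steps give linear convergence, uniformly on $\M$.
\end{cor}

\begin{proof}
If \eqref{new} fails, then $p(s)+z=0$ for some $z\in K$ and some $s$ with $\re s\ge0$. The sequence $(1+\tau s)^k$ solves \eqref{alg} for $\Psi(w)=zw$ and does not tend to $0$.

If \eqref{new} holds, Corollary \ref{explicit} gives $T>0$ such that $\|W(t)\|\le\frac14\|W(0)\|$ for $t\ge T$, uniformly on $\M$. The vectors $W_k=(w(k)-w^*,\Delta w(k)/\tau,\Delta^2w(k)/\tau^2)$ satisfy $W_{k+1}=W_k+\tau\Phi(W_k)$. Since $\Phi$ is $\Lambda$-Lipschitz and $\Phi(0)=0$, the usual error bound for Euler's method reads
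\[
\|W_k-W(k\tau)\|\le C\tau\|W_0\|\qquad\text{for }k\tau\le T+1,
\]
where $W(0)=W_0$ and $C$ depends only on $T$ and $\Lambda$. For small $\tau$, every block of $\lceil T/\tau\rceil$ steps therefore at least halves $\|W_k\|$.
\end{proof}

\subsection{On the Exact Range of Parameter Values for Unit Step}

The rule in \cite[Section 4.2]{Tran3} takes $a_2-1<a_1<a_2^2/(a_2+2)$ and gives a sufficient bound on $a_0$. In this region a suitably centered disc gives the exact bound. Define
\begin{align*}
X_d(u)&=\tfrac u2\big[a_1+2a_2-(a_2+3)u+u^2\big],\qquad Y(u)=u^2-(1+a_2)u+a_1,\\
N_d(u)&=a_1^2u+(a_2^2-2a_1-a_1a_2)u^2+(1-a_2+a_1)u^3 .
\end{align*}

\begin{thm}\label{disc}
Let $\tau=1$ and $a_2-1\le a_1\le a_2^2/(a_2+2)$. Let $u_*$ be the smaller root of $Y$. Then \eqref{alg} converges on $\M$ if and only if
\[
a_0\mu<a_1-u_*\qquad\text{and}\qquad a_0^2L^2<N_d(v),
\]
where $v$ is the unique solution of $X_d(v)=a_0\mu$ in $(0,u_*)$. In that case the convergence is linear, uniformly on $\M$.
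\end{thm}

\begin{proof}
Absorbing $a_0$ into $\Psi$ and translating, assume $a_0=1$ and $w^*=0$. Put $f(s)=p(s-1)$ and $u=2-2\cos\omega\in[0,4]$. The number $d=e^{i\omega}-1$ satisfies $d^2=-ud-u$, which gives
\[
z_d(\omega):=-f(e^{i\omega})=X_d(u)-iY(u)\sin\omega,\qquad|z_d(\omega)|^2=N_d(u).
\]
The hypothesis implies $a_1<a_2\le2$. It also implies that $N_d$ is convex with $N_d'>0$ on $[0,4]$. Since $Y(0)>0>Y(1)=Y(a_2)$, we have $0<u_*<\min\{1,a_2\}$ and
\[
x_*:=X_d(u_*)=u_*(a_2-u_*)=a_1-u_*>0 .
\]
The function $X_d$ is concave on $[0,1]$, and $N_d'(u_*)=2x_*X_d'(u_*)$ because $Y(u_*)=0$. Thus $X_d'>0$ on $[0,u_*]$, and $v$ is well defined when $\mu<x_*$. Moreover, $N_d'/(2X_d')$ increases on $[0,u_*]$ to the value $x_*$.

Call a polynomial \emph{Schur} if all its roots lie in the open unit disc. We claim that, for $x>0$, the polynomial $f+x$ is Schur exactly when $x<x_*$. By Vieta's formulas, its roots satisfy
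\[
\prod_{i<j}(1-s_is_j)=-Y(a_1-x).
\]
This product is positive for a real Schur polynomial, which forces $x<x_*$. Conversely, $f=(s-1)q$ with $q$ a monic quadratic satisfying $0\le q(0)<1$, $q(1)=a_1>0$ and $q(-1)=4-2a_2+a_1>0$. So $q$ is Schur. The root $1$ of $f$ moves to $1-x/a_1+O(x^2)$, and hence $f+x$ is Schur for small $x>0$. A nonzero real point of the curve $z_d$ has $u\ge u_*$, and thus modulus at least $x_*$. No root can therefore reach the unit circle while $0<x<x_*$. This proves the claim.

\emph{Necessity.} If $\mu\ge x_*$, convergence fails for $\Psi=\mu I$. If $\mu<x_*$ and $N_d(v)\le L^2$, then $z_d(\omega)\in K$ at $u=v$. In that case $e^{ik\omega}$ solves \eqref{alg} for $\Psi(w)=z_d(\omega)w$.

\emph{Sufficiency.} Put $c=N_d'(v)/(2X_d'(v))\in(0,x_*]$. On $[0,u_*]$, the function $|z_d-c|^2=N_d-2cX_d+c^2$ is convex with its minimum at $v$. For $u\ge u_*$ we have $|z_d-c|\ge|z_d|-c\ge x_*-c$, which is the value of $|z_d-c|$ at $u_*$. Consequently, for all $\omega$,
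\[
|z_d(\omega)-c|^2\ge N_d(v)-2c\mu+c^2>L^2-2c\mu+c^2=:R^2 .
\]
For some $R_1>R$, the closed disc with center $c$ and radius $R_1$ thus misses the curve. It contains $\mu$, so $f+z$ is Schur for every $z$ in this disc. By compactness there is $\rho\in(0,1)$ with $|f(s)+c|>R_1$ for all $|s|\ge\rho$.

Put $y(k)=cw(k)-\Psi(w(k))$. Then $\|y(k)\|\le R\|w(k)\|$ and $(p(\Delta)+c)w=y$. Write $w=w^0+\mathcal Gy$, where $w^0$ solves the homogeneous equation with the same initial points and $\mathcal G$ is the causal convolution with transfer function $1/(f+c)$. In the truncated norms $\|w\|_j^2=\sum_{k=0}^j\rho^{-2k}\|w(k)\|^2$, Parseval's identity and causality give
\[
\|w\|_j\le\|w^0\|_j+\frac R{R_1}\|w\|_j .
\]
The roots of $f+c$ have modulus less than $\rho$, so $\|w^0\|_j\le C\max_{i\le2}\|w(i)\|$ for all $j$. Therefore $\|w(k)\|\le C'\rho^k\max_{i\le2}\|w(i)\|$.
\end{proof}

\begin{remark}
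Two questions remain open here. One is the exact nonlinear rate of \eqref{third} for general $a_2^2<3a_1$. The other is whether linear problems decide the convergence of the unit-step algorithm outside the region of Theorem \ref{disc}. The proof of Theorem \ref{main} does not transfer directly, because the time lag it selects need not be a whole number of steps.
\end{remark}

\begin{remark}
Only \eqref{class} was used. The convergence results therefore apply to inverse mixed variational inequalities ($g=I$), to mixed variational inequalities ($F=I$), to their versions with $h=0$, and to the forward--backward systems of \cite{HV}, whenever the corresponding residual is strongly monotone and Lipschitz continuous.
\end{remark}

\end{document}
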